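# Counting the jammed states of the negative spherical perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the landscape of the *negative* spherical perceptron with $m\approx\alpha n$ Gaussian patterns in $\mathbb R^n$. Its capacity, addressed through fully lifted random duality theory in [25], describes only the best of many local optima. Here we count them. For centered patterns and every $\alpha>1$, we determine in closed form the *typical* exponential number of local optima, or jammed states, which is known as the Edwards entropy. The same exponent gives the largest number of connected components of the solution set. We also find the margin, gap law and force law shared by almost all jammed states. These laws have none of the singularities predicted at capacity. For uncentered patterns we obtain the Edwards entropy up to an error that vanishes as $\alpha\to\infty$. We then count all isostatic states of the uncentered model, which are the facets of a Gaussian polytope. Their total number matches its mean on the exponential scale. The number with margin at least $\kappa$ is given by a lifted variational formula that becomes $-\infty$ at the capacity.

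**Index Terms: Negative spherical perceptrons; Edwards entropy; Gaussian polytopes; lifting**.

## 1 Introduction

Two methods have shaped the theory of spherical perceptrons. The older one is counting: Wendel [29] and Cover [7] obtained the zero-threshold capacity from the combinatorics of hyperplane arrangements. The other is statistical mechanics. Gardner [14] predicted the capacity at every threshold $\kappa\ge0$, and her formula was proved in [22, 23]. For these thresholds the problem is convex, so there is a single optimum to describe.

### 1.1 *Negative* spherical perceptron (NSP) — one capacity, many optima

For $\kappa<0$ convexity is lost. Stojnic lowered Gardner's bound by partial lifting [24] and then evaluated the fully lifted hierarchy [25]. The asymptotics as $\kappa\to-\infty$ are in [18], and the full replica symmetry breaking prediction is in [1]. A Parisi-type formula for the free energy was recently proved in [19].

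The NSP is also the basic mean-field model of jamming [11, 12]. Its local optima play the role of jammed packings, and the dual variables $\mathbf y$ of [25] are the contact forces. At capacity, gaps and forces are predicted to follow nontrivial power laws; see [20] for rigorous results at $\kappa=-1$. Edwards' program [9] asks how many jammed states there are and what a uniformly chosen one looks like. A first moment count of local optima underlies the covering bounds of [5], and [17] computes complexities of the perceptron by physics methods.

Stochastic geometry has a parallel question. The *mean* number of facets of a Gaussian polytope is classical [21], and its high-dimensional asymptotics are known [28, 8, 4]. Mean facet heights in the spherical model are studied in [3]. However, the mean of an exponentially large count can come from rare instances. To our knowledge, neither typical count has been determined in the proportional regime.

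We determine the typical number of facets (Theorem 1) and of jammed states (Theorem 2). We then resolve the first count by margin (Theorem 3), which joins the counting method to the lifted one.

The proofs use a Kac–Rice second moment, as in [26], followed by concentration, as in [13]. Two ingredients make this work. The first is a closed form identity that reduces the whole second moment problem to an inequality for one pattern. The second is a caging construction. A typical jammed state is too fragile for concentration to apply, and we make it robust at an arbitrarily small cost in entropy.

## 2 Connecting NSPs to polytopes and free energies

### 2.1 NSP $\longleftrightarrow$ Gaussian polytope connection

Let $G\in\mathbb R^{m\times n}$ have iid standard normal entries and rows $g_a$, with $m/n\to\alpha>1$. Let $\bar g$ be the mean row, and let $A$ be the *centered* matrix with rows $g_a-\bar g$. For $B\in\{G,A\}$ and a unit vector $x$, the *margin* and the *gaps* are
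$$\kappa_B(x)=\min_a(Bx)_a,\qquad s=Bx-\kappa_B(x)\mathbf 1 .$$
The NSP asks for $x$ with $\kappa_B(x)\ge\kappa$. The gaps and the *contact set* $I=\{a:s_a=0\}$ are the same for $G$ and $A$. For $z\in\mathbb R^m$, write $\bar z$ for its mean and $\tilde z=z-\bar z\mathbf 1$. Then $Ax=\tilde s$ and $\kappa_A(x)=-\bar s$.

We call $x$ *isostatic* if $|I|=n$. Almost surely, the isostatic states are the inner normals of the facets of $\mathrm{conv}(g_1,\dots,g_m)$. Let $F$ be their number, and let $F(\kappa)$ count those with $\kappa_G(x)\ge\kappa$.

We call $x$ *jammed* if it is a local maximum of $\kappa_B$ on the sphere with $\kappa_B(x)<0$. Let $J(B)$ count the jammed states. Write $\Delta_I$ for the probability vectors with support $I$, and $P_x^\perp$ for the projection onto $x^\perp$. Almost surely, a state of negative margin is jammed exactly when it is isostatic and has *forces* $y$ with
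$$P_x^\perp B^Ty=0,\qquad y\in\Delta_I. \tag{1}$$
Indeed, if $|I|<n$, some tangent direction has the same nonnegative product with all contacts, and moving along it increases a negative margin. If $|I|=n$, then (1) is the first order condition, and it forces a strict maximum.

Finally, let $\beta_0(\kappa)$ be the number of connected components of $\{x:\kappa_A(x)\ge\kappa\}$. Each component contains a local maximum, so $\beta_0(\kappa)\le J(A)$.

### 2.2 Counting $\longleftrightarrow$ free energy connection

Let $\mathcal Z$ be the set of nondecreasing step functions $\zeta:[0,1]\to[0,1]$ that equal $1$ near $1$. The jump locations and values of $\zeta$ play the roles of the lifting sequences $\mathbf p$ and $\mathbf c$ of [25].

Given $U>0$, start from $\varphi=\log U$ at time $1$ and move backwards. Across an interval of length $\Delta$ on which $\zeta=c$, replace $\varphi$ by $c^{-1}\log\mathbb Ee^{c\varphi(\cdot+\sqrt\Delta g)}$, where $g$ is standard normal. For $c=0$, take the plain expectation. Let $V_\zeta(U)$ be the final value of $\varphi(0)$, and set
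$$S(\zeta)=\frac12\int_0^1\Big(\frac1{\int_t^1\zeta}-\frac1{1-t}\Big)dt .$$
Let $\mu$ be the uniform probability measure on the sphere. The main theorem of [19] gives, whenever $\log U$ is bounded and Lipschitz,
$$\frac1n\log\int\prod_{a}U(g_a\cdot x)\,d\mu(x)\ \to\ \mathcal P(U)=\inf_{\zeta\in\mathcal Z}\{\alpha V_\zeta(U)+S(\zeta)\} \tag{2}$$
in probability. The infimum in [19] runs over all nondecreasing $\zeta$. It has the same value, since $V_\zeta$ is $L^1$-continuous in $\zeta$ and approximation from above does not increase $S$. Only Theorem 3 uses (2).

The first step of the recursion is a Gaussian convolution of $U$, so $V_\zeta$ is also defined for measures. We give a contact the weight $w$ and put
$$U_{\kappa,w}=\mathbf 1_{[\kappa,\infty)}+w\sqrt{2\pi}\,\delta_\kappa,\qquad \Psi(\kappa)=\inf_{\zeta\in\mathcal Z,\ w>0}\{\alpha V_\zeta(U_{\kappa,w})+S(\zeta)-\log w\}.$$

## 3 The NSP landscape through the prism of counting

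Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $R=\phi/\Phi$. Define
$$\Sigma_F(\alpha)=\alpha\log\alpha-(\alpha-1)\log(\alpha-1)+\max_t\Big\{(\alpha-1)\log\Phi(t)-\frac{t^2}2\Big\},$$
$$\Sigma_J(\alpha)=\Sigma_F(\alpha)+\max_v\Big\{\log\Phi(v)-(\alpha-1)\frac{v^2}2\Big\}.$$
The maximizers are the positive solutions of $t_*=(\alpha-1)R(t_*)$ and $R(v_*)=(\alpha-1)v_*$.

Let $\nu_t$ be the law $N(t,1)$ conditioned to be positive, and rescale forces as $f=mv_*y$. A state has *$\delta$-typical gaps* if the empirical law of $(s_a)_{a\notin I}$ is within $\delta$ of $\nu_{t_*}$ in the Wasserstein distance $W_2$. It has *$\delta$-typical forces* if the empirical law of $(f_a)_{a\in I}$ is within $\delta$ of $\nu_{v_*}$. All limits below are in probability, and "whp" means with probability tending to one.

**Theorem 1** (facets). *For every $\alpha>1$, $\frac1n\log F\to\Sigma_F(\alpha)$. For every $\delta>0$, whp all but an exponentially small fraction of the isostatic states have $\delta$-typical gaps and $|\kappa_G(x)+t_*|\le\delta$.*

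**Theorem 2** (Edwards entropy). *(a) For every $\alpha>1$,*
$$\frac1n\log J(A)\to\Sigma_J(\alpha)>0,\qquad \frac1n\log\max_\kappa\beta_0(\kappa)\to\Sigma_J(\alpha).$$
*For every $\delta>0$, whp all but an exponentially small fraction of these jammed states have $\delta$-typical gaps and forces, and $|\kappa_A(x)+t_*|\le\delta$.*

*(b) For all sufficiently large $\alpha$, whp*
$$\Sigma_F(\alpha)-\log2-\alpha^{-1/17}\le\frac1n\log J(G)\le\Sigma_F(\alpha)-\log2+o(1).$$

Both $\nu_{t_*}$ and $\nu_{v_*}$ have a finite positive density at zero. So the power laws of [11, 12] fail for almost every local optimum of the centered model.

**Theorem 3** (count at a given margin). *Let $\alpha>2$ and $\kappa<0$. Then*
$$\sup_{\kappa<\kappa'<0}\Psi(\kappa')\le\liminf_n\frac1n\log F(\kappa)\le\limsup_n\frac1n\log F(\kappa)\le\sup_{\kappa\le\kappa'<0}\Psi(\kappa').$$
*In particular, the limit exists for all but countably many $\kappa$, and $\max_x\kappa_G(x)\to\sup\{\kappa<0:\Psi(\kappa)>-\infty\}$.*

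Lifting is needed in Theorem 3. The choice $\zeta\equiv1$ gives the exponent $\Psi_0(\kappa)$ of the mean count. For small $p$, the choice $\zeta=\mathbf 1_{[p,1]}$ lowers it by $p\Psi_0'(\kappa)^2/(2\alpha)+O(p^2)$. Hence $\Psi(\kappa)<\Psi_0(\kappa)$ at every margin other than $-t_*$.

## 4 Realization of the counts

We write $\doteq$ for equality up to a factor $e^{o(n)}$, and $o_\gamma(1)$ for a quantity that vanishes as $\gamma\to0$. The letters $c,C$ denote absolute constants. The letter $L\ge1$ denotes a constant that is locally bounded in $\alpha$ and is at most $(2\log\alpha)^C$ for $\alpha\ge3$. It may change from line to line. The logarithmic bound is needed only for Theorem 2(b).

We use four standard Gaussian facts.

**(F1)** If a set of matrices has probability at least $e^{-\tau^2n}$, then whp $G$ lies within Frobenius distance $2\tau\sqrt n$ of it.

**(F2)** With probability $1-e^{-cn}$, the following hold uniformly over $|I|=n$, where $G_I$ consists of the rows in $I$. We have $\|G_I\|,\|A_I\|\le L\sqrt n$. The singular values of $G_I/\sqrt n$ asymptotically follow the quarter-circle law. For each fixed $u>0$, $\frac1n\log\det(u+G_I^TG_I/n)$ converges, and its limit decreases to $-1$ as $u\downarrow0$. Uniformity of the spectral statements follows from concentration at speed $n^2$ [16].

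**(F3)** Whp, for $B\in\{G,A\}$, we have $\|B^Ty\|\ge\frac12\sqrt n\|y\|$ whenever $\|y\|_1\le\sqrt n\|y\|/L$. For $G$ this is Gordon's theorem [15], since unit vectors with $\|y\|_1\le\sqrt k$ have Gaussian width at most $C\sqrt{k\log(em/k)}$. For $A$, use $\|\bar g\|\le2$.

**(F4)** A standard Gaussian $N\times n$ matrix has least singular value at most $u\sqrt N$ with probability at most $(euN/d)^d$, where $d=N-n+1\geq 1$ [6].

### 4.1 First moments

**Lemma 1.** *We have $\mathbb EF\doteq e^{n\Sigma_F}$, $\mathbb EJ(A)\doteq e^{n\Sigma_J}$ and $\mathbb EJ(G)\le e^{n(\Sigma_F-\log2)+o(n)}$. The states excluded in Theorems 1 and 2(a) contribute an exponentially small fraction of the first two means.*

*Proof.* Fix $I$ with $|I|=n$, and condition on the differences of the rows in $I$. They determine the normal $\pm x$ and the shape of the simplex. Their mean $\bar g_I$ and the remaining rows are independent of these differences.

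For a given orientation, $s_a=g_a\cdot x+t$ for $a\notin I$, where $t=-\bar g_I\cdot x\sim N(0,1/n)$. This gives the classical formula
$$\mathbb EF=2\binom mn\mathbb E\,\Phi(t)^{m-n}.$$
On the facet event, $t=-\kappa_G(x)$.

The solution $y$ of $P_x^\perp A^Ty=0$, with $y\in\mathbb R^I$ and $\sum_ay_a=1$, is determined by $P_x^\perp(\bar g-\bar g_I)$. This vector is Gaussian with variance $\varsigma^2=1/n-1/m$ per coordinate, and it is independent of the gaps. The Gram matrix of the simplex, on $\mathbb R^I\cap\mathbf 1^\perp$, is Wishart of dimension $n-1$ with $n$ degrees of freedom. Therefore $y-\mathbf 1_I/n$ has the law of $\varsigma\xi/\chi_2$, where $\xi$ is standard Gaussian on $\mathbb R^I\cap\mathbf 1^\perp$ and $\chi_2$ is an independent chi variable with two degrees of freedom.

Thus $y$ is proportional to $\xi+\chi_2\mathbf 1_I/(n\varsigma)$. Since $\chi_2$ is a size-biased $|N(0,1)|$, this vector is distributed as follows: draw $v\sim N(0,1/(m-n))$, draw $n$ iid $N(v,1)$ coordinates, and reweight by the positive part of their sum. The reweighting does not change exponential rates, so $\mathbb P(y\in\Delta_I)\doteq\mathbb E\,\Phi(v)^n$. For $G$ we have $\varsigma^2=1/n$ and $v=0$.

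Laplace's method gives the three rates. It also shows that, given positivity, $t$ and $v$ concentrate exponentially at $t_*$ and $v_*$. Given $t$ and $v$, the coordinates are iid with laws $\nu_t$ and $\nu_v$. The mean of $\nu_{v_*}$ is $\alpha v_*$, which matches the scaling of $f$. ∎

The equations for $t_*$ and $v_*$ show that an $o(1)$-typical state satisfies
$$\bar s=t_*+o(1),\qquad\bar f=v_*,\qquad\|\tilde f\|^2=n+o(n). \tag{3}$$
By Lemma 1 and Markov's inequality, only the lower bounds on the counts remain to be proved in Theorems 1 and 2.

### 4.2 A closed form relation between gaps and forces

Define the one-pattern weight
$$W(t,v)=\Phi(t)e^{-v^2/2}+w\,e^{-t^2/2}\Phi(v).$$
Its first term corresponds to an open gap, and its second to a contact.

**Lemma 2.** *The function $\Sigma_J$ is positive and increasing. For a suitable $w=w(\alpha)$ and all $t,v\in\mathbb R$,*
$$\alpha\log W(t,v)-\log w\le\Sigma_J(\alpha)-\min\{1,(t-t_*)^2\}/L. \tag{4}$$
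*For another choice of $w$, $\alpha\log(\Phi(t)+we^{-t^2/2})-\log w\le\Sigma_F(\alpha)$ for all $t$.*

*Proof.* For $\theta\in(0,1)$, let $H(\theta)$ be the binary entropy, and put
$$k(\theta)=\max_t\{(1-\theta)\log\Phi(t)-\theta t^2/2\},\qquad\sigma(\theta)=H(\theta)+k(\theta)+k(1-\theta).$$
Then $\Sigma_J(\alpha)=\alpha\sigma(1/\alpha)$. Let $t=t(\theta)$ and $v=t(1-\theta)$ be the two maximizers. They satisfy $R(t)/t=\theta/(1-\theta)=v/R(v)$, and hence
$$tv=R(t)R(v). \tag{5}$$
Put $X=t(t+R(t))$ and $Y=v(v+R(v))$. Implicit differentiation, using $R'=-R(t+R)$, gives $\theta(1-\theta)k''(\theta)=X/(1+X)$ and $|t'(\theta)|\le(t+R(t))/\theta$. Consequently
$$\sigma''(\theta)=-\frac{1-XY}{\theta(1-\theta)(1+X)(1+Y)} .$$
By (5), $XY=R'(t)R'(v)$. Since $-R'(t)=1-\mathrm{Var}(\nu_t)\in(0,1-c]$ for $t\ge0$, the function $\sigma$ is strictly concave. Also $\sigma\ge0$, by Lemma 1 and $J(A)\ge1$. So $\Sigma_J$ is positive and increasing.

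Let $\theta_0=1/\alpha$ and $\log w=-\sigma'(\theta_0)$. Now take arbitrary $(t,v)$, and let $\theta$ be the share of the second term in $W(t,v)$. Then
$$\begin{aligned}\log W&=H(\theta)+(1-\theta)\Big(\log\Phi(t)-\frac{v^2}2\Big)+\theta\Big(\log w-\frac{t^2}2+\log\Phi(v)\Big)\\&\le\sigma(\theta)+\theta\log w-\frac\theta2(t-t(\theta))^2 .\end{aligned}$$
For $|\theta-\theta_0|\le\theta_0/L$, the formulas above give $-\sigma''\ge\alpha/L$ and $|t'|\le L\alpha$. With $d=\alpha|\theta-\theta_0|$, concavity yields
$$\alpha(\sigma(\theta)+\theta\log w)-\log w\le\Sigma_J-\min\{1,d^2\}/L .$$
If $d\ge1/L$, this proves (4). Otherwise $|t(\theta)-t_*|\le Ld$ and $\alpha\theta\ge1/2$, and (4) follows from the two quadratic terms.

The last assertion follows in the same way, because $H+k$ is concave. ∎

### 4.3 Second moments

To avoid a degenerate density, we perturb (1) slightly. Let $\xi_I\sim N(0,n^{-4}\mathrm{Id})$, $|I|=n$, be independent. Let $\delta_n\to0$ slowly. Let $\mathcal M$ be the set of isostatic states for which
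$$P_x^\perp(A^Ty-\xi_I)=0\quad\text{for some }y\in\Delta_I, \tag{6}$$
with $\delta_n$-typical gaps and forces. The perturbation only adds $n^{-4}$ to $\varsigma^2$ in Lemma 1, so $\mathbb E|\mathcal M|\doteq e^{n\Sigma_J}$.

**Lemma 3.** *Fix $\tau\in(0,1)$. With probability $e^{-o(n)}$, all $\|\xi_I\|\le1/n$, $|\mathcal M|\ge e^{n\Sigma_J-o(n)}$, and at most a fraction $e^{-n\tau^2/L}$ of the ordered pairs in $\mathcal M$ have $|x^1\cdot x^2|\ge\tau$. Also with probability $e^{-o(n)}$, there are $e^{n\Sigma_F-o(n)}$ isostatic states with $\delta_n$-typical gaps.*

*Proof.* We work on the event that $\|A\|\le C\sqrt m$ and all $\|\xi_I\|\le1/n$. Its complement has probability at most $4^{-m}$, so the first moment is unaffected.

Fix a small $\gamma>0$. Pairs with $|I_1\setminus I_2|<\gamma n$ have expected number at most $e^{n(\Sigma_J+o_\gamma(1))}\le e^{3n\Sigma_J/2}$. For the remaining pairs, define the weight overlap and the force overlap
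$$p=x^1\cdot x^2,\qquad q=\frac{\tilde f^1\cdot\tilde f^2}{\|\tilde f^1\|\|\tilde f^2\|}.$$

Both overlaps are bounded away from $\p1$, by a constant depending on $\alpha$ and $\gamma$. Indeed, $\nu_{t_*}$ and $\nu_{v_*}$ have no atom at zero, so $\|s^1-s^2\|$ and $\|f^1-f^2\|$ are at least of order $\sqrt n$. With (3) and $Ax=\tilde s$, this excludes values near $1$. The limiting laws of $\tilde s_a$ and $\tilde f_a$ are bounded below but not above, which excludes values near $-1$.

We apply the Kac–Rice formula [2, Ch. 6] to the equations $A_{I_i}x^i=\kappa_i\mathbf 1$ and (6), for $i=1,2$, in the unknowns $(x^i,\kappa_i,y^i)$. We also integrate over the remaining entries of $Ax^i$, and use $s^i\in\mathbb R_+^{I_i^c}$ as coordinates for them and $\kappa_i$. Up to polynomial factors, there are four contributions.

*(i) Volume.* Integration over $x^1,x^2$ gives $(2\pi e/n)^n(1-p^2)^{n/2}\,dp$.

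*(ii) Gaps.* The density of $(Ax^1,Ax^2)$ is
$$(2\pi)^{-m}(1-p^2)^{-m/2}\exp\Big(-\frac{\|\tilde s^1\|^2}2-\frac{\|\tilde s^2-p\tilde s^1\|^2}{2(1-p^2)}\Big).$$

*(iii) Forces.* Condition on $Ax^1,Ax^2$. The components of the two equations (6) orthogonal to both $x^i$ form $n-2$ independent Gaussian pairs. Their covariance is at least the Gram matrix of $\tilde y^1,\tilde y^2$. The two remaining components have density at most $n^4$, because of the $\xi_{I_i}$. So the conditional density at zero is at most
$$(2\pi)^{-n}\|\tilde y^1\|^{-n}\|\tilde y^2\|^{-n}(1-q^2)^{-n/2}.$$

*(iv) Jacobians.* The differential for state $i$ is block triangular, with determinant $\pm\sqrt n(\det T_i)^2$. Here $T_i$ is the restriction of $A$, as a bilinear form, to $(\mathbb R^{I_i}\cap\mathbf 1^\perp)\times(x^i)^\perp$. Given both $Ax^j$ and both $A^Ty^j$, the matrix $T_i$ differs from a standard Gaussian matrix $T_i'$ by rank at most four. By interlacing, $(\det T_i)^2$ is at most $\|A\|^8$ times the sum of the squared minors of order $n-5$ of $T_i'$. A Gaussian determinant of order $k$ has fourth moment $k!(k+2)!/2$. Cauchy–Schwarz then bounds the conditional mean of the product of the Jacobians by $n^C(n!)^2$.

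Next replace each $y$ by $f=\lambda y$, with $\lambda$ ranging over $[mv_*,mv_*+1]$. By (3), $\|\tilde y\|^{-n}dy\doteq n^{-n/2}df$. The constants in (i), (iii) and (iv) then leave a factor $e^{-n/2}$ for each state. Again by (3),
$$e^{-n/2}\doteq e^{-\|\tilde f^1\|^2/2}\doteq\exp\Big(-\frac{\|\tilde f^2-q\tilde f^1\|^2}{2(1-q^2)}\Big).$$
So the pair intensity is at most $e^{o(n)}\mathcal K_{0,0}(s^1,f^1)\,\mathcal K_{p,q}(s^2,f^2)$, where
$$\mathcal K_{p,q}(s,f)=\frac{\exp\Big(-\frac{\|s-t_*\mathbf 1-p\tilde s^1\|^2}{2(1-p^2)}-\frac{\|f-v_*\mathbf 1-q\tilde f^1\|^2}{2(1-q^2)}\Big)}{(2\pi(1-p^2))^{(m-n)/2}\,(2\pi(1-q^2))^{n/2}} .$$

Round $q$ to a grid of mesh $1/n$, and drop all restrictions on the second state except its signs and supports. There are $m-n$ gap variables and $n$ force variables, which exactly matches the normalization of $\mathcal K_{p,q}$. Hence
$$\sum_{|I_2|=n}\int\mathcal K_{p,q}\,ds\,df\le w^{-n}\prod_{a=1}^mW(t_a,v_a),\qquad t_a=\frac{t_*+p\tilde s^1_a}{\sqrt{1-p^2}},\quad v_a=\frac{v_*+q\tilde f^1_a}{\sqrt{1-q^2}}. \tag{7}$$
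The condition $|t_a-t_*|<|p|$ confines $\tilde s_a^1$ to an interval of length at most $2$. By typicality, at least $m/L$ entries lie outside any such interval. So (4) bounds (7) by $e^{n(\Sigma_J-p^2/L)+o(n)}$. The same bound with $p=q=0$ applies to the first state.

The second moment is therefore at most $e^{2n\Sigma_J+o(n)}$, and pairs with $|p|\ge\tau$ contribute at most $e^{n(2\Sigma_J-\tau^2/L)}$. The Paley–Zygmund and Markov inequalities give the first claim.

For the second claim, omit (6) and the force variables. Each Jacobian becomes $\sqrt n|\det T_i|$, the bound in (iv) becomes $n^Cn!$, and $W$ in (7) becomes $\Phi(t_a)+we^{-t_a^2/2}$. The last part of Lemma 2 finishes the proof. ∎

### 4.4 Approximate $\longleftrightarrow$ exact isostatic states

We first repair small violations by projection, as is done in [10].

**Lemma 4.** *Whp the following holds for $B\in\{G,A\}$ and all $\kappa<0$, $\tau>0$. If $\|(\kappa\mathbf 1-Bx)_+\|\le\tau\sqrt n$, then some $x_0$ satisfies $\|x_0-x\|\le2\tau$ and $Bx_0\ge(\kappa-L\tau)\mathbf 1$.*

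*Proof.* Take $L$ from (F3), and project $x$ onto $\{z:Bz\ge(\kappa-L\tau)\mathbf 1\}$, which contains $0$. The projection is $x_0=x+B^Ty$, with $y\ge0$ supported on tight constraints. Therefore
$$\|B^Ty\|^2=y\cdot((\kappa-L\tau)\mathbf 1-Bx)\le\tau\sqrt n\|y\|-L\tau\|y\|_1 .$$
The right side is thus nonnegative, so (F3) applies to $y$. It gives $\|B^Ty\|^2\le2\tau\|B^Ty\|$. ∎

Call a set $I$ *$(\kappa,\tau)$-approximate* if $\big||I|-n\big|\le\tau n$ and some unit vector $x$ satisfies
$$\sum_{a\in I}u_a^2+\sum_{a\notin I}(u_a)_-^2\le\tau^2n,\qquad u=Bx-\kappa\mathbf 1. \tag{8}$$

**Lemma 5.** *Let $B=A$, or let $B=G$ and $\alpha>2$. For $\kappa<0$ and small $\delta>0$ there is $\tau>0$ with the following property. Whp, for every $(\kappa,\tau)$-approximate $I$, some isostatic state has margin at least $\kappa-\delta$ and a contact set $I'$ with $|I\triangle I'|\le7\delta n$.*

*Proof.* Implied constants here depend on $\alpha$. Take $x_0$ from Lemma 4 and put $\kappa'=\kappa-L\tau$. The polyhedron $Q=\{z:Bz\ge\kappa'\mathbf 1\}$ is bounded: almost surely for $A$, and whp for $G$ by [29]. Let $x_1$ minimize
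$$\sum_{a\in I}\big((Bz)_a-\kappa'\big)+\sqrt\tau\,n\|z-x_0\|\qquad\text{over }z\in Q,$$
and let $T$ be its set of tight constraints. The value at $x_0$ is $O(\tau n)$. So $\|x_1-x_0\|=O(\sqrt\tau)$, and all but $O(\sqrt\tau n)$ rows of $I$ have slack at most $\sqrt\tau$ at $x_1$.

First we show $|I\cup T|\le(1+\delta)n$. Otherwise at least $(1+\delta/2)n$ rows have slack at most $\sqrt\tau$. After centering these rows among themselves, their least singular value is $O(\sqrt{\tau n})$. For small $\tau$, (F4) and a union bound over $2^m$ sets exclude this.

Next we show $|T|\ge(1-2\delta)n$. Otherwise $|I\setminus T|\ge\delta n$. Optimality of $x_1$ places the sum of the rows in $I\setminus T$ within $\sqrt\tau n$ of the span of the rows in $T$. Fix $I$ and $T$, and condition on the rows in $T$. That sum is then Gaussian with variance at least $\delta n/2$ per coordinate; for $A$ this uses $m-|I\cup T|\ge\delta n$. The event has probability at most $(C\sqrt\tau/\delta)^{2\delta n}$, and a union bound over $4^m$ pairs excludes it.

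By convexity of the norm, the face of $Q$ with tight set $T$ has a vertex $z$ with $\|z\|\ge\|x_1\|$. The state $z/\|z\|$ is isostatic and has margin $\kappa'/\|z\|\ge\kappa-\delta$. Its contact set contains $T$, which gives the bound on $|I\triangle I'|$. ∎

*Proof of Theorem 1.* By Lemma 3 and (F1), whp $A$ has $e^{n\Sigma_F-o(n)}$ sets that are $(-t_*,o(1))$-approximate. Lemma 5 maps them to isostatic states, and each state has at most $e^{o_\delta(1)n}$ preimages. Let $\delta\to0$. ∎

### 4.5 Caging the jammed states

An approximate force balance need not trap a local maximum nearby. We therefore hold back a few patterns and use them to enclose each state.

Fix $\varepsilon\le1/L$, with $L$ large enough, and put
$$k=\lfloor\varepsilon n\rfloor,\qquad\rho=\varepsilon^9,\qquad\eta=\varepsilon^{18}.$$
The first $m_0=m-k$ rows are *old*, with mean $\bar g_0$ and centered matrix $A^0$. The last $k$ rows are *new* and form the set $K$. In this subsection $t_*$ and $v_*$ refer to the load $\alpha-\varepsilon$.

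We treat $B=A$, and also $B=G$ under the extra assumption $2\alpha^{-1/2}\le\varepsilon^8$. We will find a deterministic $\kappa_1$ such that whp
$$\{x:\kappa_B(x)\ge\kappa_1\}\ \text{ has at least }\ e^{n(\Sigma_J(\alpha)-L\varepsilon\log(1/\varepsilon))}\ \text{ components.} \tag{9}$$

**(i) Old rows.** Apply Lemma 3 to $A^0$ with $\tau=\varepsilon^{1/3}$, and intersect its event with (F2). The vector $\bar g_0$ is independent of $A^0$. So whp $\|\bar g_0\|\le2\alpha^{-1/2}$, and at least half of the states in $\mathcal M$ have $|\bar g_0\cdot x|\le n^{-1/4}$. We keep only these states. All of this holds with probability $e^{-o(n)}$, and we condition on such old data. Differentiating $\Sigma_J$ gives $\Sigma_J(\alpha-\varepsilon)\ge\Sigma_J(\alpha)-L\varepsilon$.

**(ii) Soft directions.** For $x\in\mathcal M$, call a unit vector $d\perp x$ *soft* if
$$\sum_{a\in I}y_a|(A^0d)_a|\le\varepsilon^{15/2}.$$
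The density of $\nu_{v_*}$ is at most $0.8$, so all but $\varepsilon^2n$ contacts have $y_a\ge\varepsilon^2/(Ln)$. For soft $d$, it follows that $|(A^0d)_a|\le L\varepsilon^{7/2}$ on a set $I'\subset I$ that misses at most $2\varepsilon^2n$ contacts.

By (F2) and interlacing, the right singular vectors of $A^0_{I'}$ with singular value below $\varepsilon^2\sqrt n$ span at most $C\varepsilon^2n$ dimensions. The vector $d$ lies within $L\varepsilon^{3/2}$ of that span. Taking the union over $I'$, the soft directions have an $\varepsilon$-net of size $e^{C\varepsilon^2\log(1/\varepsilon)n}$.

For each point $d$ of the net, at least $ck$ new rows have $g_a\cdot d\le-5$, except with probability $e^{-ck}$. Also $\|G_KP_x^\perp\|\le3\sqrt n$, except with probability $e^{-cn}$. In that case, moving $d$ by $\varepsilon$ changes at most $9\varepsilon^2n$ of these products by more than $1$.

Hence there is an absolute $c_1\in(0,1)$ such that, with probability at least $1-e^{-c_1k}$,
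$$\text{every soft }d\text{ has }g_a\cdot d\le-4\text{ for at least }c_1k\text{ new rows.} \tag{10}$$
This event depends only on $G_KP_x^\perp$, so it is independent of $G_Kx$.

**(iii) New rows as near-contacts.** A state *survives* a new row if $|g_a\cdot x+t_*|\le\eta$. This has probability $\omega\ge\eta e^{-L}$. Let $\mathcal M_j$ be the set of states that survive the first $j$ new rows.

Suppose $|\mathcal M_j|\ge(\omega/2)^j|\mathcal M|$. Then the fraction of pairs in $\mathcal M_j$ with absolute overlap at least $\tau$ is at most $4e^{-n\varepsilon^{2/3}/L}(2/\omega)^{2k}=o(1)$.

Put $X=|\mathcal M_{j+1}|/(\omega|\mathcal M_j|)$ and $l=300$. The conditional moment $\mathbb E(X-1)^{2l}$ is the average, over $2l$-tuples in $\mathcal M_j$ with Gram matrix $\Gamma$, of
$$h(\Gamma)=\mathbb E\prod_{i=1}^{2l}\big(\omega^{-1}\mathbf 1\{|z_i+t_*|\le\eta\}-1\big),\qquad z\sim N(0,\Gamma).$$
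Expanding the product expresses $h$ through averages of Gaussian density ratios at points with $|z_i|\le t_*+1$. So when the off-diagonal entries of $\Gamma$ are at most $1/L$ in size, the derivatives of $h$ up to order $l$ are bounded by $L$, uniformly in $\eta$.

Moreover, $h$ vanishes whenever one index is uncorrelated with all the others. Each monomial in its Taylor expansion at the identity must therefore involve all $2l$ indices, and so has degree at least $l$. Thus
$$\mathbb E(X-1)^{2l}\le L\tau^l+o(1)\le L\varepsilon^{100}.$$
Each new row therefore gives $X\ge e^{-c_1/4}$ with conditional probability at least $1-L\varepsilon^{100}$. By induction,
$$\mathbb P\big(|\mathcal M_k|\ge e^{-c_1k/4}\omega^k|\mathcal M|\big)\ge(1-L\varepsilon^{100})^k .$$

By (ii), the expected number of survivors that violate (10) is at most $e^{-c_1k}\omega^k|\mathcal M|$. They exceed half of the displayed bound with probability at most $2e^{-3c_1k/4}$, which is much smaller.

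We conclude that, with overall probability at least $e^{-\varepsilon^{90}n}$, there are $e^{n(\Sigma_J(\alpha)-L\varepsilon\log(1/\varepsilon))}$ survivors that satisfy (10).

**(iv) The barrier.** Let $x$ be such a survivor. Put $\kappa_0=-t_*m_0/m$ if $B=A$, and $\kappa_0=-t_*$ if $B=G$. Then
$$Bx\ge(\kappa_0-3\eta)\mathbf 1,\qquad(Bx)_a\le\kappa_0+3\eta\quad\text{for }a\in I\cup K. \tag{11}$$
We claim that every unit vector $d\perp x$ satisfies
$$\|(B_{I\cup K}d)_-\|\ge\varepsilon^8\sqrt n. \tag{12}$$

Suppose (12) fails. Write $(Bd)_a=(g_a-\bar g_0)\cdot d-b$, where the scalar $b$ does not depend on $a$. If $B=G$, then $|b|\le\|\bar g_0\|\le\varepsilon^8$. If $B=A$, then (6) and centering give
$$\sum_{a\in I}y_a(Ad)_a=-b+o(1),\qquad\sum_{a\in K}(Ad)_a=m_0b .$$
Since $\|y\|\le L/\sqrt n$, the first identity bounds $b$ from above, and the second bounds it from below. In both cases $|b|\le L\varepsilon^8$.

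Using (6) once more,
$$\sum_{a\in I}y_a|(A^0d)_a|=2\sum_{a\in I}y_a((A^0d)_a)_-+o(1)\le L\varepsilon^8 .$$
So $d$ is soft. By (10), at least $c_1k$ new rows have $(Bd)_a\le-1$. This contradicts the failure of (12).

Set $\kappa_1=\kappa_0-4\eta$. Let $x'=\sqrt{1-\rho^2}\,x+\rho d$ be any point on the boundary of the small cap around $x$. By (11) and (12),
$$\|(\kappa_1\mathbf 1-Bx')_+\|\ge(\varepsilon^{17}-L\varepsilon^{18})\sqrt n\ge\tfrac12\varepsilon^{17}\sqrt n. \tag{13}$$

**(v) Distinct caps.** Let two states of $\mathcal M$ be within distance $3\rho$. For $a\in I_2\setminus I_1$ we have $s^1_a=(A^0(x^1-x^2))_a+o(1)$. By (F2), at most $L\rho^2n/\varepsilon^2$ of these gaps exceed $\varepsilon$. By typicality and the equation for $t_*$, at most $L\varepsilon n$ open gaps of $x^1$ are at most $\varepsilon$. Hence $|I_2\setminus I_1|\le L\varepsilon n$.

Each state thus has at most $e^{L\varepsilon\log(1/\varepsilon)n}$ such neighbors. After losing this factor, we may assume that the caps are disjoint.

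**(vi) Concentration.** By (F1), whp the actual matrix $B$ is within $\varepsilon^{40}\sqrt n$, in Frobenius norm, of a matrix that has this many disjoint caps satisfying (11) and (13).

By (13), the boundary of each cap contains no point of margin at least $\kappa_1$ for the actual matrix. By (11), Lemma 4 and normalization, the interior of each cap contains such a point. Each cap therefore holds its own component, which proves (9).

*Proof of Theorem 2.* For (a), let $\varepsilon\to0$ in (9) and use Lemma 1. For (b), take $\varepsilon=2\alpha^{-1/16}$. This is admissible for large $\alpha$, and then $L\varepsilon\log(1/\varepsilon)\le\alpha^{-1/17}$. Every component contains a local maximum, and whp all margins are negative [29]. Finally, taking $v=0$ shows that $\Sigma_J\ge\Sigma_F-\log2$. The upper bound is Lemma 1. ∎

### 4.6 Lifting the count

*Proof of Theorem 3.* Implied constants may depend on $\alpha$ and $\kappa$.

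**Upper bound.** Fix $\kappa'<0$, $\zeta\in\mathcal Z$ and $w>0$. Let $\chi$ equal $1$ above $\kappa'-1/M$, equal $e^{-M}$ below $\kappa'-2/M$, and be affine in between. Put
$$U(z)=\chi(z)+\frac w\varepsilon e^{-(z-\kappa')^2/(2\varepsilon^2)}.$$
Let $\varepsilon\to0$ and then $M\to\infty$. After the first convolution, these functions converge boundedly to the convolution of $U_{\kappa',w}$. By Fatou's lemma, $\limsup V_\zeta(U)\le V_\zeta(U_{\kappa',w})$.

Expand the product in (2) over the set $I$ of rows that use the second term of $U$. Let $x$ be isostatic with contact set $I$ and margin within $\varepsilon^2$ of $\kappa'$. Consider the points $x'=\sqrt{1-\|d\|^2}\,x+d$ with
$$d\perp x,\qquad\|G_Id\|^2/n+\sqrt\varepsilon\,\|d\|^2\le\varepsilon^2 .$$
By (F2), they have $\mu$-measure at least $\varepsilon^ne^{n/2-o_\varepsilon(1)n}$. Each satisfies $\|G_Ix'-\kappa'\mathbf 1\|\le\varepsilon\sqrt n(1+O(\sqrt\varepsilon))$. Each also has $\chi(g_a\cdot x')=1$ for all but $O(M^2\varepsilon^{3/2}n)$ rows. So the term indexed by $I$ is at least $w^ne^{-o_\varepsilon(1)n}$.

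By (2), the number of such states has exponent at most $\alpha V_\zeta(U)+S(\zeta)-\log w+o_\varepsilon(1)$. We can choose the parameters to bring this below any number exceeding $\Psi(\kappa')$. For $\alpha>2$, all margins are whp below a negative constant [23]. Finitely many such windows therefore cover the margins above $\kappa$, which gives the upper bound.

**Lower bound.** It suffices to show that if $\Psi(\kappa)>-\infty$, then whp
$$F(\kappa-\delta)\ge e^{n(\Psi(\kappa)-o_\delta(1))}. \tag{14}$$
Put $T=1+\varepsilon^2$ and $\kappa_\varepsilon=\kappa\sqrt T$, and now take
$$U(z)=\Phi\Big(\frac{z-\kappa_\varepsilon}\varepsilon\Big)+e^{-M}+\frac w\varepsilon e^{-(z-\kappa_\varepsilon)^2/(2\varepsilon^2)}.$$

*(i) Comparison with $\Psi$.* Without the term $e^{-M}$, this is $U_{\kappa_\varepsilon,w}$ convolved with $N(0,\varepsilon^2)$. Extend $\zeta$ by $1$ on $[1,T]$, and let $\zeta'(t)=\zeta(Tt)$. Rescaling gives $V_\zeta(U)\ge V_{\zeta'}(U_{\kappa,w/\sqrt T})$. In $S$, the extension adds $\varepsilon^2$ to both denominators, so $S(\zeta')\le S(\zeta)$. Hence, for every $w$,
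$$\mathcal P(U)-\log w\ge\Psi(\kappa)-\varepsilon^2. \tag{15}$$

*(ii) Fixing the number of contacts.* We use a standard differentiability argument. Let dots denote derivatives in $\log w$. The function $\varphi=\log U$ satisfies $\ddot\varphi+\dot\varphi^2\le1$. A step of the recursion with parameter $c\le1$ replaces $(\dot\varphi,\ddot\varphi)$ by $(\langle\dot\varphi\rangle,\langle\ddot\varphi\rangle+c\,\mathrm{Var}\,\dot\varphi)$ under a tilted law, which preserves this inequality. So $\mathcal P(U)$ is semiconcave in $\log w$. It is also convex, by (2), and hence differentiable.

We have $\mathcal P(U)\ge-\alpha M$, and Jensen's inequality gives $\mathcal P(U)\ge\alpha\log w-O(\varepsilon^{-2})$. So $\mathcal P(U)-\log w$ has a minimizer, where the derivative of $\mathcal P$ equals $1$. Fix this $w$.

Expand the integral in (2) as $\sum_{I,D}w^{|I|}e^{-M|D|}Z_{I,D}$, where $D$ and $I$ are the sets of rows that use the second and third terms of $U$. Applying (2) at nearby values of $w$ shows that terms with $|I|=n+o(n)$ carry most of the sum. By (15), whp
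$$\sum_{|I|=n+o(n),\ D}e^{-M|D|}Z_{I,D}\ge e^{n(\Psi(\kappa)-2\varepsilon^2)}. \tag{16}$$

*(iii) Size of one term.* Bound the factors $\Phi$ by $1$, and thicken the sphere to a shell of width $1/n$. For $\lambda>0$, insert the weight $e^{\lambda n(1-\|x\|^2)/2}$ and integrate over $\mathbb R^n$. By (F2) and interlacing,
$$Z_{I,D}\le e^{(\lambda-1)n/2+o(n)}\det(\lambda\varepsilon^2+G_I^TG_I/n)^{-1/2}\le e^{\lambda n/2+o(n)}.$$
Since $\lambda$ is arbitrary, every term in (16) is at most $e^{o(n)}$.

Fix a small $\gamma>0$. For large $M$, terms with $|D|>\gamma n$ are negligible in (16). The integrand of $Z_{I,D}$ is at most $\varepsilon^{-|I|}e^{-\mathcal R/(2\varepsilon^2)}$, where $\mathcal R$ is the left side of (8) at $\kappa_\varepsilon$ with the rows of $D$ omitted. For small $\varepsilon$, terms with $\min_x\mathcal R>\gamma^2n$ are therefore negligible as well.

Put $d=\lceil\gamma n\rceil$. By pigeonhole, whp there is a set of $d$ rows whose deletion leaves at least $e^{n(\Psi(\kappa)-o_\gamma(1))}$ sets that are $(\kappa,2\gamma)$-approximate.

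*(iv) Restoring the deleted rows.* By symmetry, the last $d$ rows form such a set with probability at least $\frac12\binom md^{-1}$. This event depends only on the other rows. Each witness $x$ satisfies the last $d$ constraints with conditional probability at least $2^{-d}$. So with conditional probability at least $2^{-d-1}$, a fraction at least $2^{-d-1}$ of the witnesses does so.

Thus, with probability $e^{-o_\gamma(1)n}$, the full matrix has $e^{n(\Psi(\kappa)-o_\gamma(1))}$ sets that are $(\kappa,2\gamma)$-approximate. By (F1), whp it has as many that are $(\kappa,o_\gamma(1))$-approximate. Taking $\gamma$ small and applying Lemma 5 proves (14).

The global maximizer of $\kappa_G$ is whp isostatic. So $F(\kappa)\ge1$ exactly when the NSP is feasible at $\kappa$, which gives the last assertion of the theorem. ∎

### 4.7 Concrete numerical values

Table 1 evaluates the closed forms of Section 3. The last two loads are the third-level capacities reported in [25] for $\kappa=-1$ and $\kappa=-1.5$. At these loads, the typical margin is about $0.5$ below the reported optimum.

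**Table 1.** Typical margin and entropies.

| $\alpha$ | 2 | 5 | 12.29 | 36.40 |
|---|---|---|---|---|
| margin $-t_*$ | −0.51 | −1.06 | −1.52 | −1.99 |
| isostatic states, $\Sigma_F$ | 0.89 | 1.32 | 1.56 | 1.77 |
| jammed states, $\Sigma_J$ | **0.40** | **0.69** | **0.90** | **1.08** |

The entropy per pattern, $\sigma(n/m)$, is invariant under $n\leftrightarrow m-n$, which exchanges gaps and forces. Its maximum, attained at Cover's load $\alpha=2$, is $0.1992\ldots$. This equals the Tanaka–Edwards exponent for the mean number of single-flip stable states of the Sherrington–Kirkpatrick model [27].

## 5 Conclusion

We counted the local optima of the negative spherical perceptron. For centered patterns, we found the Edwards entropy at every load, together with the margin, gap law and force law of almost every jammed state. We also determined the typical number of facets of a Gaussian polytope in proportional dimension. A lifted formula resolves this number by margin, with the capacity at its edge.

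Two questions remain open. For uncentered patterns, Theorem 2(b) locates the Edwards entropy only up to an error that vanishes with $1/\alpha$. We have also not resolved the number of *jammed* states by margin. We expect both problems to require lifting the weight and force overlaps jointly, as [25] does for the capacity.
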